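# Sharp Degeneracy Thresholds for the Fast Step of a Semismooth Active-set Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— The fast step of Yu's semismooth active-set algorithm for nonlinear complementarity problems fixes the degenerate variables at zero and takes a Levenberg-Marquardt step in the others. Its convergence theory assumes R-regularity. We determine how far this hypothesis can be weakened, for maps with locally Lipschitz derivative, regularization proportional to the residual, and points whose degenerate variables already vanish. The step is superlinear for all maps with a given Jacobian if and only if a spanning condition holds, and it is then quadratic. Suppose that $b$ of the $n$ indices are degenerate and that the Jacobian block of the positive variables has corank $r\ge1$. The condition forces $b\ge2r$. For Jacobians in general position it forces $2b\ge n+2r-1$. Both bounds are attained, the second on an open set. In general position with $n\ge2b+r$, a two-step quadratic estimate forces $b\ge3r-1$, which is also sharp. In general position with $b\le2r-1$, and under a reduced error bound, some map with the given Jacobian makes the repeated step converge only linearly.**

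***Index Terms*— NCP; semismooth method; degenerate solution; active-set strategy; lower bound; Gale's lemma**

## I. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP(F) asks for $x$ such that

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

Let $\phi(a,t)=\sqrt{a^2+t^2}-a-t$ be the Fischer-Burmeister function, and put $\Phi_i(x)=\phi(x_i,F_i(x))$ and $\Psi=\frac12\|\Phi\|^2$. The solutions of (1) are the zeros of $\Phi$. A solution $x^*$ determines the index sets

$$\alpha=\{i\mid x_i^*>0\},\qquad \beta=\{i\mid x_i^*=F_i(x^*)=0\},\qquad \chi=\{i\mid F_i(x^*)>0\}.$$

*Definition 1:* Let $M=F'(x^*)$. The number of *degenerate indices* is $b=|\beta|$. The *corank* of $x^*$ is $r=\dim\ker M_{\alpha\alpha}$.

Yu [1] proposed an algorithm which estimates $\beta$ by the technique of [2] and follows the active-set scheme of [3]. Its fast step sets $x_\beta=0$ and solves a reduced Levenberg-Marquardt system. Theorem 20 of [1] gives quadratic convergence at R-regular solutions, under an additional assumption whose role is to get a fast step accepted. R-regularity requires $r=0$.

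There is a reason to hope for more. Once $x_\beta=0$, the reduced system has $n$ equations in $n-b$ unknowns, and the $b$ extra equations might restore the missing rank. Indeed, Problem 3 of [1] has $r=1$ at its degenerate solution, and few iterations are reported for it.

Weaker regularity conditions are known for other methods, notably BD-regularity for the semismooth Newton method [4]. Their mutual relations are described in [5]. The closest earlier work is that of Daryina, Izmailov and Solodov [6], who apply the Gauss-Newton method to $F_{\alpha\cup\beta}=0$. After identification they need only full column rank of $M_{\alpha\cup\beta,\alpha}$, which is possible as soon as $b\ge r$.

The fast step of [1] behaves differently, because $\phi(0,t)=0$ for $t\ge0$. It uses a degenerate row only where that row is violated, as do least-squares methods for inequalities [7]. In this paper we find its exact regularity condition and count the degenerate indices that this condition requires. We assume that $F'$ is locally Lipschitz, use the regularization parameter of the experiments in [1], and consider points with $x_\beta=0$. For $r\ge1$ the results are as follows.

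| Estimate required for all $F$ with Jacobian $M$ | Class of $M$ | Necessary | Attained |
|---|---|---|---|
| one step is superlinear | all | $b\ge2r$ | by special $M$ |
| one step is superlinear | general position | $2b\ge n+2r-1$ | on an open set |
| two steps are superlinear | general position, $n\ge2b+r$ | $b\ge3r-1$ | on an open set |

In each attained case the estimate is quadratic. Thus R-regularity can be replaced by nonsingularity of $M_{\alpha\alpha}$ in the one-step estimate. In general position it can be weakened no further unless more than half of all indices are degenerate. For Gaussian degenerate rows and $1\le r=o(n)$, the threshold fraction is two thirds.

The counting rests on Gale's lemma on points in open hemispheres [8], which is classical. To our knowledge, its connection with the rate of a complementarity algorithm is new.

Section II collects definitions and cited results, and Section III derives the regularity condition. Section IV proves the lower bounds and their sharpness. Section V constructs whole sequences that converge slowly, and Section VI gives explicit examples.

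## II. Preliminary

We fix $x^*$, $F^*=F(x^*)$ and $M$. A map $F$ is *admissible* if it has this value and this Jacobian at $x^*$, and $F'$ is locally Lipschitz. One such map is $F^0(x)=F^*+M(x-x^*)$.

Write $M_i$ for the $i$th row of $M$, and put $\bar\beta=\alpha\cup\chi$, $p=|\alpha|$ and $m=n-b$. Let

$$X=\{y\in\mathbb R^n\mid y_\beta=0\},\qquad X_\alpha=\{y\in X\mid y_\chi=0\}.$$

We identify $X$ with $\mathbb R^m$ and call $x^*+X$ the *face*. For $y\in X$ and $S\subseteq\beta$, define

$$V(y)=\{i\in\beta\mid M_iy<0\},\qquad Z(y)=\{i\in\beta\mid M_iy=0\},$$

$$K_S=\{w\in X_\alpha\mid M_iw=0\ \text{for all } i\in\alpha\cup S\}.$$

Let $P_S$ be the orthogonal projector onto $K_S$, and put $K=K_\emptyset$. Then $\dim K=r$ and $\dim K_S\ge r-|S|$.

*Definition 2:* $M$ is *spanning on* a subspace $L\subseteq X$ if

$$P_{V(y)}\,y=0\qquad\text{for all } y\in L. \tag{2}$$

$M$ satisfies the *reduced error bound condition* (EB) if $V(w)\ne\emptyset$ for every nonzero $w\in K$.

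Condition (2) says that $y$ is a combination of the unit vectors indexed by $\chi$ and the rows indexed by $\alpha\cup V(y)$, all restricted to $X$. It always holds when $r=0$. Spanning on $K$ implies (EB). If (EB) fails at $w$, then $x^*+tw$ solves NCP($F^0$) for all small $t>0$.

*Definition 3:* $M$ is in *general position* if the following hold.

(G1) For each $L\in\{X,\,X_\alpha,\,K,\,X\cap K^\perp\}$, any set of at most $\dim L$ rows $M_i$, $i\in\beta$, is linearly independent on $L$.

(G2) No two of the lines $K_S$ with $|S|=r-1$ are orthogonal.

For fixed $M_{\alpha\alpha}$, these conditions fail only within the zero set of a nonzero polynomial in the entries of $M_{\beta\bar\beta}$. This is clear for (G1). For (G2), use orthonormal coordinates on $K$. The line $K_S$ is spanned by the vector of signed maximal minors of the rows in $S$. The inner product of the vectors belonging to $S$ and $S'$ is a polynomial. It is not identically zero, since up to sign it is a squared norm when the rows in $S'\setminus S$ repeat those in $S\setminus S'$.

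*Proposition 4:* ([9]) Let $L\subseteq X$ be a subspace and $J\subseteq\beta$. There is $c>0$ such that every $y\in L$ lies within distance $c\sum_{i\in J}\max\{0,-M_iy\}$ of the cone $\{\hat y\in L\mid M_i\hat y\ge0,\ i\in J\}$.

*Proposition 5:* ([10], [11]) If $A$ has full column rank, then $\|(A^T\Omega A)^{-1}A^T\Omega\|$ is bounded over all positive definite diagonal matrices $\Omega$.

*Proposition 6:* ([12]) The probability that $N$ independent standard Gaussian vectors in $\mathbb R^m$ lie in a common closed half-space bounded by a hyperplane through the origin is

$$\pi(N,m)=\Pr\{\mathrm{Bin}(N-1,\tfrac12)\le m-1\}.$$

## III. The Reduced Step and Its Regularity Condition

We recall Algorithm 3.1 of [1], with termination tolerance zero, forcing function $\sqrt t$, and parameters $\delta>0$ and $\nu,\eta\in(0,1)$. At a nonstationary point $x$ it forms the estimate

$$I(x)=\{i\mid \|(x_i,F_i(x))\|\le\min\{\delta,\|\Phi(x)\|^\nu\}\}$$

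and chooses $H\in\partial\Phi(x)$. It sets the variables in $I(x)$ to zero and takes a Levenberg-Marquardt step in the others. The resulting point $x^+$ is accepted as a *fast step* if

$$\|\Phi(x^+)\|\le\eta\|\Phi(x)\|. \tag{3}$$

Otherwise an *adjustment step* changes only the $I(x)$-components of the direction, and a line search chooses a step length in $(0,1]$.

For $x=x^*+y$ on the face, put $G=H_{\cdot\bar\beta}$ and define the *reduced step* by

$$(G^TG+\rho I)d=-G^T\Phi(x),\qquad \rho=\sqrt{\Psi(x)},\qquad y^+=y+d,\qquad x^+=x^*+y^+. \tag{4}$$

We take $d=0$ if $\Phi(x)=0$. When $I(x)=\beta$, this is the trial step of the algorithm. The *reduced iteration* repeats (4) without testing (3).

Put $s=\|y\|$ and $S(x)=\{i\in\beta\mid F_i(x)<0\}$. We say that $x$ has a *tie* if $F_i(x)=0$ for some $i\in\beta$. Order symbols refer to $s\to0$. They are uniform in $H$ but may depend on $F$.

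Row $i$ of $H$ has the form $\xi_ie_i^T+\zeta_iF_i'(x)$, with $(\xi_i,\zeta_i)\in\partial\phi(x_i,F_i(x))$. For $i\in\beta$ and $x$ on the face, $\Phi_i(x)=\zeta_iF_i(x)$. Here $\zeta_i=-2$ if $F_i(x)<0$, $\zeta_i=0$ if $F_i(x)>0$, and $\zeta_i\in[-2,0]$ at a tie. For $i\in\alpha$ or $i\in\chi$, the function $\phi$ is smooth near $(x_i^*,F_i^*)$, where its gradient is $(0,-1)$ or $(-1,0)$ respectively.

Let $W$ be the $n\times m$ matrix with rows $M_{i\bar\beta}$ for $i\in\alpha\cup\beta$ and $e_i^T$ for $i\in\chi$. Let $D$ be diagonal, with $D_{ii}=-1$ on $\bar\beta$ and $D_{ii}=\zeta_i$ on $\beta$. Then

$$G=D(W+E),\qquad \Phi(x)=D(Wy+q),\qquad E=O(s),\quad q=O(s^2). \tag{5}$$

*Lemma 7:* Assume (EB) and let $F$ be admissible. There is $c>0$ such that all face points $x\ne x^*$ near $x^*$ satisfy $\|\Phi(x)\|\ge cs$, $I(x)=\beta$ and $\nabla\Psi(x)\ne0$.

*Proof:* Up to $O(s^2)$, the components of $\Phi(x)$ are $-M_iy$ on $\alpha$, $-y_i$ on $\chi$, and $2\max\{0,-M_iy\}$ on $\beta$. This continuous, positively homogeneous function of $y$ vanishes only at zero, by (EB). The lower bound follows.

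The norm $\|(x_i,F_i(x))\|$ is $O(s)$ for $i\in\beta$ and is bounded away from zero otherwise. Since $\nu<1$, we get $I(x)=\beta$. Finally, $y^T\nabla\Psi(x)=\Phi(x)^TGy=\|\Phi(x)\|^2+O(s^3)>0$. □

The next lemma shows that, without ties, the reduced step is an orthogonal projection to first order.

*Lemma 8:* Assume (EB) and let $F$ be admissible. Put $S=S(x)$ and $h=\Phi(x)+Gd$. Then

(a) $\|d\|\le s+O(s^2)$ and $Dh=O(s^2)$;

(b) $(I-P_S)y^+=O(s^2)$ and $\|y^+\|\le\|P_Sy\|+O(s^2)$;

(c) if $x$ has no tie, then $y^+=P_Sy+O(s^2)$.

*Proof:* By Lemma 7, $\rho$ is of exact order $s$. The vector $d$ minimizes $\|\Phi(x)+Gd\|^2+\rho\|d\|^2$. Comparing it with $-y$ and using (5), we obtain $\|d\|^2\le s^2+O(s^3)$. Hence

$$h=D(Wy^++\tilde q),\qquad \tilde q=q+Ed=O(s^2). \tag{6}$$

Equation (4) reads

$$W^TDh+E^TDh+\rho d=0. \tag{7}$$

With $N=(W^TD^2W+\rho I)^{-1}$, this gives

$$y^+=N\big(\rho y-W^TD^2\tilde q-E^TDh\big). \tag{8}$$

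Apply Proposition 5 to $A=\binom{W}{I}$ and $\Omega=\mathrm{diag}(D^2,\rho I)$, passing to the limit where entries of $D$ vanish. It follows that $\|NW^TD^2\|=\|D^2WN\|$ is bounded independently of $D$ and $\rho$. By (6) and (8),

$$\|Dh\|\le O(s^2)+O(s)\|Dh\|,$$

which proves (a). Since $\|N\|\le1/\rho$, equation (8) now yields

$$y^+=\rho Ny+O(s^2). \tag{9}$$

The rows of $W$ indexed by $\bar\beta\cup S$ have common kernel $K_S$, and $|D_{ii}|\ge1$ on these rows. Thus (a) and (6) give $(I-P_S)y^+=O(s^2)$.

For the same reason, $(I-P_S)y=W^TD^2\omega$ for some $\omega=O(s)$ supported on these rows. So $\rho N(I-P_S)y=O(s^2)$, and (9) becomes $y^+=\rho NP_Sy+O(s^2)$. As $\|\rho N\|\le1$, part (b) follows. Without ties we have $DWP_S=0$ and hence $\rho NP_S=P_S$, which proves (c). □

*Theorem 9:* The following statements are equivalent.

(i) $M$ is spanning on $X$.

(ii) For every admissible $F$, $y^+=O(\|y\|^2)$ as $y\to0$ in $X$.

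(iii) For every admissible $F$, $y^+=o(\|y\|)$ as $y\to0$ in $X$.

If they hold and an iterate of Algorithm 3.1 lies on the face close enough to $x^*$, then all later steps are fast steps. The iterates reach $x^*$ or converge to it Q-quadratically.

*Proof:* Assume (i), so that (EB) holds, and let $S=S(x)$. For $i\in\beta\setminus S$ we have $M_iy\ge-O(s^2)$. Proposition 4 gives $\hat y\in X$ with $V(\hat y)\subseteq S$ and $\hat y-y=O(s^2)$. Since $K_S\subseteq K_{V(\hat y)}$, condition (2) implies $P_S\hat y=0$. Lemma 8(b) now gives (ii). Lemma 7 then shows that (3) holds near $x^*$, and the last assertion follows by induction.

Clearly (ii) implies (iii). Assume (iii). Then (EB) holds, since otherwise $y^+=y$ along a segment of solutions of NCP($F^0$). Let $\mathbf 1_\beta$ be the indicator vector of $\beta$, and take

$$F(x)=F^0(x)+\|x-x^*\|^2\mathbf 1_\beta. \tag{10}$$

Fix $y\in X$. For small $t>0$, the point $x=x^*+ty$ has no tie and $S(x)=V(y)$. By Lemma 8(c), the new error is $tP_{V(y)}y+O(t^2)$. Hence $P_{V(y)}y=0$. □

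When the condition fails, neither the adjustment step nor a return to the full system helps.

*Corollary 10:* Assume (EB), and let $y\in X$ satisfy $w:=P_{V(y)}y\ne0$. Take $F$ from (10) and $x=x^*+ty$. Let $\hat d$ be any direction with $\hat d_{\bar\beta}=d$, or the solution of $(H^TH+\rho I)\hat d=-H^T\Phi(x)$. Then, uniformly in $\lambda\in[0,1]$,

$$\|x+\lambda\hat d-x^*\|\ge t\|w\|-o(t)\qquad(t\downarrow0).$$

*Proof:* Since $w^Ty=\|w\|^2$, it suffices to show that $w^T\hat d=o(t)$. In the first case this follows from Lemma 8(c). In the second case, comparison with $-ty$ gives $\Phi(x)+H\hat d=O(t^{3/2})$, while $Hw=DEw=O(t)$. Therefore $\rho\,w^T\hat d=-(Hw)^T(\Phi(x)+H\hat d)=O(t^{5/2})$. □

A weaker condition suffices for two steps. Let $y^{++}$ denote the error after two reduced steps.

*Theorem 11:* If $M$ is spanning on $K$, then $y^{++}=O(\|y\|^2)$ for every admissible $F$.

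*Proof:* By Lemma 8(b), $y^+=O(s)$ and $y^+=w+O(s^2)$ for some $w\in K$. Let $S'=S(x^+)$. Then $M_iw\ge-O(s^2)$ for $i\in\beta\setminus S'$. Proposition 4 gives $\hat w\in K$ with $V(\hat w)\subseteq S'$ and $\hat w-w=O(s^2)$. As before, $P_{S'}\hat w=0$. Hence $P_{S'}y^+=O(s^2)$, and we apply Lemma 8(b) at $x^+$. □

## IV. Lower Bounds on the Number of Degenerate Indices

From now on $r\ge1$. In general position, the spanning condition reduces to a count.

*Lemma 12:* Let $M$ be in general position, let $L\in\{X,K\}$, and put $\ell=\dim L$. Then $M$ is spanning on $L$ if and only if

$$|V(y)|\ge r\qquad\text{for every nonzero } y\in L. \tag{11}$$

If (11) fails, there is $u\in L$ with $Z(u)=\emptyset$ and $P_{V(u)}u\ne0$. It fails whenever $b\le\ell+2r-2$.

*Proof:* If $|V(y)|\ge r$, then $K_{V(y)}=\{0\}$ by (G1). So (11) implies (2).

Conversely, let $y\in L$ be nonzero with $|V(y)|\le r-1$. By (G1), $|Z(y)|\le\ell-1$, and the rows in $Z(y)$ are independent on $L$. A small perturbation of $y$ therefore gives $u\in L$ with $Z(u)=\emptyset$ and $V(u)=V(y)$. Since $K_{V(u)}$ is a nonzero subspace of $L$, a further perturbation makes $P_{V(u)}u\ne0$.

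Finally, let $b\le\ell+2r-2$. Choose a nonzero $y\in L$ annihilated by $\min\{b,\ell-1\}$ of the degenerate rows. At most $2r-1$ rows remain, so one of $y$ and $-y$ violates (11). □

*Theorem 13:* Let $r\ge1$.

(a) If $y^+=o(\|y\|)$ for every admissible $F$, then $b\ge2r$.

(b) Let $M$ be in general position and $2b\le n+2r-2$. Then $y^+=o(\|y\|)$ fails for $F^0$. Under (EB) it fails for every admissible $F$.

(c) Let $M$ be in general position, $n\ge2b+r$ and $b\le3r-2$. Then $y^{++}=o(\|y\|)$ fails for $F^0$. Under (EB) it fails for every admissible $F$.

*Proof:* (a) By Theorem 9, $M$ is spanning on $X$. The subspaces $K\cap K_S^\perp$ with $K_S\ne\{0\}$ are finitely many proper subspaces of $K$. Choose $w\in K$ outside their union. Then (2) forces $K_{V(w)}=K_{V(-w)}=\{0\}$. So the disjoint sets $V(w)$ and $V(-w)$ each have at least $r$ elements.

In (b) and (c) we may assume (EB). Otherwise the reduced iteration for $F^0$ is stationary along a segment issuing from $x^*$.

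(b) The hypothesis says that $b\le m+2r-2$. Take $u$ from Lemma 12 with $L=X$. For $y=tu$ and any admissible $F$, Lemma 8(c) gives $y^+=tP_{V(u)}u+O(t^2)$.

(c) Take $u$ from Lemma 12 with $L=K$. Since $\dim(X\cap K^\perp)=m-r\ge b$, condition (G1) gives $y'\in X\cap K^\perp$ with $M_i(u+y')>0$ for all $i\in\beta$. Start from $y=t(u+y')$. Two applications of Lemma 8(c) give

$$y^+=tu+O(t^2),\qquad y^{++}=tP_{V(u)}u+O(t^2).$$

The leading term of $y^{++}$ is nonzero. □

Under the hypotheses of (b), BD-regularity of $\Phi$ fails as well. Indeed, $\Phi$ is differentiable at $x^*+tu$ for small $t>0$, and by (5) every limit of its Jacobians there annihilates $K_{V(u)}\ne\{0\}$.

We now show that all three bounds are attained. Part (b) uses the standard proof of Gale's lemma by the alternating moment curve [13].

*Theorem 14:* Fix the sets $\alpha,\beta,\chi$ and a block $M_{\alpha\alpha}$ of corank $r\ge1$.

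(a) If $b\ge2r$, some choice of $M_{\beta\bar\beta}$ makes $M$ spanning on $X$.

(b) Let $L\in\{X,K\}$ and $\ell=\dim L$. If $b\ge\ell+2r-1$, a nonempty open set of blocks $M_{\beta\bar\beta}$ makes $M$ spanning on $L$.

For $L=X$ the inequality in (b) is $2b\ge n+2r-1$, and for $L=K$ it is $b\ge3r-1$.

*Proof:* (a) Let $w_1,\dots,w_r$ be an orthonormal basis of $K$, and include $\pm w_1^T,\dots,\pm w_r^T$ among the degenerate rows. If $w_j^Ty\ne0$, one of the rows $\pm w_j^T$ is indexed by $V(y)$. Hence $K_{V(y)}$ lies in the span of those $w_j$ which are orthogonal to $y$.

(b) Choose a basis $w_1,\dots,w_\ell$ of $L$ whose first $r$ vectors span $K$. Label $\beta$ by $1,\dots,b$, and prescribe

$$M_iw_j=(-1)^i\,i^{\,j-1}.$$

Any $r$ of these rows are independent on $K$, by the Vandermonde determinant. For nonzero $y\in L$ we have $M_iy=(-1)^if(i)$, where $f\ne0$ is a polynomial of degree less than $\ell$.

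Suppose that $|V(y)|\le r-1$. Deleting an index shortens a sequence of alternating parity by at most two. Since $b-2(r-1)\ge\ell+1$, there are $\ell+1$ increasing indices of alternating parity at which $(-1)^if(i)\ge0$. The divided difference of $f$ at these indices is zero, and all its terms have the same weak sign. So $f$ has $\ell+1$ zeros, a contradiction.

Thus (11) holds and $K_{V(y)}=\{0\}$ for all nonzero $y\in L$. Independence persists under small perturbations. So does (11), because the $r$th smallest of the numbers $M_iy$ is continuous and negative on the unit sphere of $L$. □

Random Jacobians need more degeneracy than the best ones.

*Theorem 15:* Let $n\to\infty$ with $b/n\to\gamma$ and $1\le r=o(n)$. For each $n$, fix $M_{\alpha\alpha}$ and let $M_{\beta\bar\beta}$ have independent standard Gaussian entries. The probability that $M$ is spanning on $X$ tends to $1$ if $\gamma>2/3$, and to $0$ if $\gamma<2/3$.

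*Proof:* General position holds almost surely, so we test (11). If all degenerate rows lie in a closed half-space, then (11) fails. If (11) fails and $b\ge r$, then some $b-r+1$ of them lie in a closed half-space. By Proposition 6, the failure probability is at least $\pi(b,m)$, and for $b\ge r$ it is at most

$$\binom b{r-1}\pi(b-r+1,m).$$

If $\gamma<2/3$, then $m-b/2$ grows linearly in $n$, so $\pi(b,m)\to1$. If $\gamma>2/3$, then $(b-r)/2-m$ grows linearly. In this case $\pi(b-r+1,m)$ is exponentially small by Hoeffding's inequality, while $\binom b{r-1}=e^{o(n)}$. □

## V. Slow Local Convergence

Theorem 13 exhibits points at which a step is slow. A sequence might still avoid these points. We now construct maps for which it does not.

After a projection, the rows just used vanish to first order. Second-order terms decide which of them are used next, and the following lemma controls these terms.

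*Lemma 16:* Assume (EB). There is $c_0$, depending only on $x^*$, $F^*$ and $M$, with the following property. Let $C>0$, $z\in X_\alpha$, $S\subseteq\beta$ and $\Delta\in\mathbb R^n$ satisfy $\Delta_i=CM_iz$ for $i\in\alpha\cup S$. Suppose that $F=F^0+\|\cdot-x^*\|^2\Delta$ near a face point $x$ which has no tie and satisfies $S(x)=S$. Put $\tau=\|y^+\|^2-\|d\|^2$. If $s$ is below a positive bound depending on $\Delta$, then

$$\|(I-P_S)(y^++C\tau z)\|\le c_0s^2. \tag{12}$$

*Proof:* The step depends only on $F(x)$ and $F'(x)$, so Lemma 8 applies with the quadratic map $F^0+\|\cdot-x^*\|^2\Delta$. Below, $c_1,c_2,c_3$ depend only on $x^*,F^*,M$, and $s$ is small in terms of $\Delta$. Since $\tau=s^2+2y^Td$,

$$F(x)+F'(x)d=F^*+My^++\tau\Delta.$$

Consider $h=\Phi(x)+Gd$. We have $h_i=-2(M_iy^++\tau\Delta_i)$ for $i\in S$, and $h_i=0$ for $i\in\beta\setminus S$.

For $i\in\bar\beta$, expand $\phi$ and $\nabla\phi$ at $(x_i^*,F_i^*)$. The vectors $(y_i,F_i(x)-F_i^*)$ and $(d_i,F_i'(x)d)$ have norm at most $(2+\|M\|)s$. Hence $h_i$ equals $-(M_iy^++\tau\Delta_i)$ on $\alpha$ and $-y_i^+$ on $\chi$, up to a remainder of order $s^2$ whose constant is independent of $\Delta$. As $z_\chi=0$, we obtain

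$$h=DW(y^++C\tau z)+\hat q,\qquad \|\hat q\|\le c_1s^2.$$

In (7) we have $\rho\|d\|\le c_2s^2$ and $E^TDh=O(s^3)$. Therefore

$$\|W^TD^2W(y^++C\tau z)\|\le c_3s^2.$$

Without ties, the matrix $W^TD^2W$ takes finitely many values, and its kernel is $K_S$. This proves (12). □

Call a subset of the face a *starting region* if it is relatively open and has $x^*$ in its closure. Write $y^k=x^k-x^*$.

*Theorem 17:* Let $M$ be in general position and satisfy (EB), with $r\ge1$ and $b\le p+2r-2$. There are an admissible quadratic polynomial map $F$, a starting region $U$ and $\theta_0>0$ with the following property. From every $x^0\in U$ the reduced iteration converges to $x^*$, and

$$\|y^{2k+1}\|\ge\theta_0\|y^{2k}\|>0\qquad\text{for all } k\ge0.$$

Suppose also that $M_{\alpha\alpha}\ne0$. If the rows $M_i$, $i\in\alpha$, are first multiplied by a sufficiently large constant, then $F$ and $U$ can be chosen so that Algorithm 3.1 accepts all these steps.

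When $\chi=\emptyset$, the hypothesis on $b$ is exactly that of Theorem 13(b).

*Proof:* Condition (EB) implies $b\ge r+1$. Otherwise some nonzero $w\in K$ is annihilated by all but at most one degenerate row, and one of $V(\pm w)$ is empty.

As in Lemma 12, choose a nonzero $y\in X_\alpha$ with $|V(y)|\le r-1$ and $|Z(y)|\ge\min\{b,p-1\}\ge r-1$. The rows in $Z(y)$ are independent on $X_\alpha$, so a perturbation can give them any signs. We thus find a unit vector $u\in X_\alpha$ such that, with $S_0=V(u)$,

$$Z(u)=\emptyset,\qquad |S_0|=r-1,\qquad P_{S_0}u\ne0.$$

Write $P_{S_0}u=\theta v$ with $\|v\|=1$ and $\theta>0$. By (G1), $v$ spans $K_{S_0}$ and $Z(v)=S_0$. By (EB), $V(v)\ne\emptyset$. Hence $S_1=S_0\cup V(v)$ has at least $r$ elements, and $K_{S_1}=\{0\}$. Also $u\ne v$, because $V(v)$ is nonempty and disjoint from $V(u)$. So $\theta<1$.

Choose $\varepsilon>0$ such that every unit vector $\tilde u\in X$ with $\|\tilde u-u\|\le\varepsilon$ satisfies

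$$Z(\tilde u)=\emptyset,\qquad V(\tilde u)=S_0,\qquad \theta/2\le v^T\tilde u\le(1+\theta)/2.$$

Put $\theta_0=\theta/3$ and $\theta_1=(2+\theta)/3$. Define

$$F(x)=F^0(x)+C\|x-x^*\|^2Mu,$$

$$U=\{x^*+y\mid y\in X,\ 0<\|y\|<\bar s,\ \|y/\|y\|-u\|<\varepsilon\}.$$

We choose $C$ large first and then $\bar s$ small.

Let $x\in U$. It has no tie and $S(x)=S_0$, so Lemma 8(c) gives $y^+=(v^Ty)v+O(s^2)$. Hence $\theta_0s\le\|y^+\|\le\theta_1s$ and $\|d\|\ge(1-\theta_1)s$. For $i\in S_0$ we have $M_iP_{S_0}=0$ and $M_iu<0$. Lemma 16 with $z=u$ gives

$$F_i(x^+)=M_i(y^++C\tau u)+C\|d\|^2M_iu\le\big(c_0\|M\|+C(1-\theta_1)^2M_iu\big)s^2,$$

which is negative for large $C$. For $i\in\beta\setminus S_0$, the sign of $F_i(x^+)$ is that of $M_iv$. Thus $x^+$ has no tie and $S(x^+)=S_1$.

Put $s_+=\|y^+\|$. Since $P_{S_1}=0$, Lemma 8 gives $y^{++}=O(s_+^2)$. The value of $\tau$ in the second step is therefore $-s_+^2+O(s_+^3)$. By (12),

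$$\|y^{++}-Cs_+^2u\|\le(c_0+1)s_+^2.$$

If $C>\max\{1,2/\varepsilon\}(c_0+1)$, then $y^{++}\ne0$ and its direction is within $\varepsilon$ of $u$. So $x^*+y^{++}\in U$, and the first assertion follows by induction.

Now let $M_{\alpha\alpha}\ne0$, and write $M_\alpha$, $M_\beta$ for the corresponding row blocks. We can choose $u$ and $\varepsilon$ so that also $\|M_\alpha\tilde u\|\ge a>0$ for all $\tilde u$ above. Multiplying $M_\alpha$ by $\kappa>0$ changes none of the sets $K_S$, $V(\cdot)$, $Z(\cdot)$. After this scaling, every $x\in U$ satisfies

$$\|\Phi(x)\|\ge\kappa as-O(s^2),\qquad \|\Phi(x^+)\|\le2\|M_\beta\|s+O(s^2).$$

Fix $\kappa>2\|M_\beta\|/(\eta a)$ before choosing $C$ and $\bar s$. Then the first step passes (3). The second passes because it is quadratic. Lemma 7 completes the proof. □

With fewer than $2r$ degenerate indices, every step can be made slow.

*Theorem 18:* Let $M$ be in general position and satisfy (EB), with $r\ge1$ and $b\le2r-1$. There are an admissible $F$, a starting region $U$ and constants $0<\theta_0<\theta_1<1$ such that, from every $x^0\in U$, the reduced iteration satisfies

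$$\theta_0\|y^k\|\le\|y^{k+1}\|\le\theta_1\|y^k\|\qquad\text{for all } k\ge0.$$

Consequently Algorithm 3.1, started in $U$, either rejects a fast step at some iteration or converges only linearly.

*Proof:* Call a unit vector a *corner* if it lies on a line $K_S$ with $|S|=r-1$. There are finitely many corners, and they exist because $b\ge r+1$.

For a corner $u$, (G1) gives $|Z(u)|=r-1$, so at most $r$ degenerate rows are nonzero at $u$. By (EB), both $V(u)$ and $V(-u)$ are nonempty. Hence $1\le|V(u)|\le r-1$, and we can choose $S_u$ with

$$V(u)\subseteq S_u\subseteq V(u)\cup Z(u),\qquad |S_u|=r-1.$$

By (G2), $P_{S_u}u=\theta_uu'$, where $\theta_u>0$ and $u'$ is a corner with $Z(u')=S_u$. Since $V(u)\ne\emptyset$, we have $u\notin K_{S_u}$ and $\theta_u<1$. Put

$$\theta_0=\min_u\theta_u/3,\qquad \theta_1=\max_u(2+\theta_u)/3.$$

Choose $\varepsilon>0$ so that distinct corners are more than $4\varepsilon$ apart, and so that every unit $\tilde u\in X$ with $\|\tilde u-u\|\le\varepsilon$ has two properties. First, $M_i\tilde u$ has the sign of $M_iu$ for $i\in\beta\setminus Z(u)$. Second, $\theta_u/2\le (u')^T\tilde u\le(1+\theta_u)/2$.

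Define $\Delta^u\in\mathbb R^n$ to be $-C$ on $S_u$, $C'$ on $\beta\setminus S_u$, and zero elsewhere. By (G1), there is $z_u\in K$ with $M_iz_u=-1$ for $i\in S_u$. Then $\Delta_i^u=CM_iz_u$ for $i\in\alpha\cup S_u$, as Lemma 16 requires.

Let $\Delta(\cdot)$ be a smooth map on the unit sphere of $\mathbb R^n$ which equals $\Delta^u$ within distance $2\varepsilon$ of each corner $u$. Put $F(x^*)=F^*$ and, for $x\ne x^*$,

$$F(x)=F^0(x)+\|x-x^*\|^2\,\Delta\Big(\frac{x-x^*}{\|x-x^*\|}\Big).$$

The added term is positively homogeneous of degree two and smooth away from $x^*$. So $F$ is admissible.

Let $U$ consist of the face points $x$ with $0<s<\bar s$ and no tie such that, for some corner $u$, we have $\|y/s-u\|<\varepsilon$ and $S(x)=S_u$. This set is relatively open and contains $x^*+su$ for small $s>0$. We choose $C$, $C'$ and $\bar s$ in this order, and show that $U$ is invariant.

Let $x\in U$ belong to the corner $u$. By Lemma 8(c), $y^+=((u')^Ty)u'+O(s^2)$. Hence $\theta_0s\le\|y^+\|\le\theta_1s$, and the direction of $y^+$ is within $O(s)$ of $u'$. In particular $(1-\theta_1)s\le\|d\|\le2s$.

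For $i\in\beta\setminus Z(u')$, the sign of $F_i(x^+)$ is that of $M_iu'$. It is negative exactly when $i\in S_{u'}$.

For $i\in Z(u')=S_u$, Lemma 16 gives $|M_iy^+-C\tau|\le cs^2$, where $c=c_0\|M\|$. If $i\in S_{u'}$, then

$$F_i(x^+)=M_iy^+-C\|y^+\|^2\le cs^2-C\|d\|^2\le\big(c-C(1-\theta_1)^2\big)s^2.$$

If $i\notin S_{u'}$, then $\tau\ge-4s^2$ gives

$$F_i(x^+)=M_iy^++C'\|y^+\|^2\ge(C'\theta_0^2-4C-c)s^2.$$

Take $C>c/(1-\theta_1)^2$ and $C'>(4C+c)/\theta_0^2$. Then $x^+$ has no tie and $S(x^+)=S_{u'}$, so $x^+\in U$. The assertion about Algorithm 3.1 follows from Lemma 7. □

## VI. Examples

Let $g_1,\dots,g_b\in\mathbb R^2$ be the unit vertices of a regular $b$-gon centered at the origin. Put $n=b+2$ and $y=(x_1-1,x_2-1)^T$, and define

$$\begin{pmatrix}F_1(x)\\F_2(x)\end{pmatrix}=-\sum_{j=1}^bx_{2+j}\,g_j,\qquad F_{2+j}(x)=g_j^Ty+x_{2+j}+\|y\|^2.$$

The point $x^*=(1,1,0,\dots,0)^T$ is a solution with $M_{\alpha\alpha}=0$ and $r=m=2$. The matrix $M$ is positive semidefinite. For every $b\ge3$, both (EB) and the rank condition of [6] hold.

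**Example 1 (triangle).** Let $b=3$. Suppose that $x$ is on the face, $y$ is nearly orthogonal to some $g_j$, and $F_{2+j}(x)>0$. Exactly one of the other two degenerate components is negative, say $f=F_{2+i}(x)$. The first two rows of $\Phi$ and $G$ vanish on the face. With $a=g_i+2y$, equation (4) gives

$$\rho=\sqrt2\,|f|,\qquad d=-\frac{4f\,a}{4\|a\|^2+\rho}.$$

It follows that

$$F_{2+i}(x^+)=\frac{f\rho}{4\|a\|^2+\rho}+\|d\|^2=\Big(1-\frac{\sqrt2}4+o(1)\Big)f^2>0.$$

Also $y^+=y-(g_i^Ty)g_i+O(s^2)$ is nearly orthogonal to $g_i$, so the situation repeats. The lines $g_j^\perp$ and $g_i^\perp$ meet at $60^\circ$. Hence $\|y^+\|=(\frac12+o(1))s$, while $\|\Phi(x)\|=(\sqrt3+o(1))s$.

Start on the face with a small nonzero $y\perp g_1$. For any $\eta>\frac12$, including the value $0.8$ used in [1], Algorithm 3.1 identifies $\beta$ and accepts the fast step at every iteration. It converges Q-linearly with factor exactly $\frac12$.

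**Example 2 (square).** For $b=4=2r$, this is the construction of Theorem 14(a). The algorithm converges Q-quadratically from all nearby face points. By Theorem 13(b), almost every perturbation of $M_{\beta\bar\beta}$ destroys the one-step estimate.

**Example 3 (pentagon).** For $b=5$ we have $2b=n+2r-1$. Every open half-plane bounded by a line through the origin contains two linearly independent vertices. The convergence from nearby face points is Q-quadratic, and it remains so under small perturbations of $M_{\beta\bar\beta}$.

## VII. Conclusion

For maps with locally Lipschitz derivative, the spanning condition on $X$ is the weakest hypothesis on the Jacobian under which the fast step of [1] has a superlinear one-step estimate on the face. Degenerate indices can compensate for a singular block $M_{\alpha\alpha}$. In general position, however, corank $r\ge1$ requires at least $(n+2r-1)/2$ of them, and this number is sharp.

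The positive results concern the phase in which $x_\beta=0$. They do not assert that the algorithm reaches this phase from every nearby point. We also leave open the least $b$ for which an open set of degenerate rows guarantees local R-superlinear convergence of the reduced iteration. For $r\ge1$, Theorems 11, 14 and 18 place it between $2r$ and $3r-1$.
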